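# The Worst-Case Running Time of Evolutionary Random Policy Search

Claude

*Autonomous unpublished manuscript*

Evolutionary Random Policy Search (ERPS) solves a discounted Markov decision process (MDP) by repeatedly offering the current policy a few new actions at each state. Some are drawn from the whole action space, and the others are neighbors of the current action. We study the number of iterations needed to reach an exactly optimal policy when there are $N$ states, $M$ actions and horizon $H=1/(1-\alpha)$. Exploration is uniform, and the population size and the exploitation probability $q_0\in(0,1)$ are fixed. We show that the expected number of iterations is $O(NM\log M\cdot H\log 2H)$, and that for fixed $N$ it is also $O(M\log M\,(1+\log H)^{2N^2})$. We then show that the dependence on the horizon cannot be removed. For every integer $\beta$ there are MDPs with $O(\beta^2)$ states and actions on a planar grid on which, from a suitable initial policy, ERPS needs $M^\beta$ iterations with probability tending to one. The same MDPs are solved in $M^{1+o(1)}$ iterations if local search is switched off. Thus ERPS is almost linear in $M$ for every fixed $N$ when $\log H=M^{o(1)}$, and its exponent is unbounded in $N$ as soon as $\log H$ may be a positive power of $M$.

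Keywords: Markov decision process (MDP), policy iteration (PI), evolutionary random policy search (ERPS), local search, computational complexity.

## 1 Introduction

Many control problems have few states and very many actions. Policy iteration (PI) then spends nearly all of its time scanning the action space, and it is natural to replace the scan by sampling. The ERPS algorithm of Hu, Fu, Ramezani, and Marcus (2005), which builds on Chang et al. (2005), does this. It keeps an elite policy and generates a few offspring from it. Each action of an offspring is a neighbor of the elite action with probability $q_0$ (exploitation), and is drawn from the whole action space otherwise (exploration). A policy improvement step over these actions gives the next elite policy.

Hu et al. prove convergence but give no rate. Their argument waits for a single offspring to be optimal at all states, which takes on the order of $M^N$ iterations. Their experiments show running times roughly linear in $M$, a large gain over PI, and a clear benefit from exploitation, and they ask whether the insensitivity to $q_0$ that they observe holds in general. Barash (1999), on the other hand, doubted that evolutionary policy search could compete with PI.

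This paper answers these questions for finite action spaces, in the worst case. Theorem 1 shows that ERPS is strongly polynomial for a fixed discount factor. Up to a factor $\log M$, its bound is the standard bound on the number of iterations of PI, although an iteration examines only a constant number of actions per state. Theorem 2 shows that for a fixed number of states the dependence on the horizon is only polylogarithmic. Both results allow an arbitrary exploitation rule.

Our main result, Theorem 3, goes the other way. In static optimization, spending a fixed fraction of the samples on local search can slow random search by at most a constant factor, because a good point is never lost once it has been found. One might expect the same of ERPS, whose elite policy never gets worse at any state. We show that every $q_0>0$ can raise the number of iterations from $M^{1+o(1)}$ to $M^{\Omega(\sqrt N)}$. Exploration keeps finding the right actions, and local search keeps replacing them before enough are in place at the same time.

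We briefly review the closest work. For a fixed discount factor, PI is strongly polynomial (Ye 2011; Hansen et al. 2013; Scherrer 2016), and Theorem 1 uses the relation between action gaps and value errors on which those papers rest. Graur et al. (2026) obtain a comparable number of action evaluations from a different algorithm, which scans and eliminates actions. Grouping policies by the size of their occupation measures, as we do for Theorem 2, is in the spirit of Post and Ye (2015). For fixed $N$, the algorithm of Clarkson (1995) takes expected time linear in $M$ at every discount factor, so our lower bound concerns ERPS and not the difficulty of the problem.

The results we know on random pivoting in this regime point to mild behavior. Gärtner et al. (2003) prove linear running time for uniform sampling in a class of two-variable linear programs, and Kalyanakrishnan et al. (2016) give a randomized PI whose number of switches is polylogarithmic in $M$. The lower bound of Milatz (2018) for random pivots is also polylogarithmic. Ashutosh et al. (2020) obtain $M^{\Omega(N)}$ iterations, but for a deterministic rule designed to be slow. Sudholt (2009) shows that local search can harm evolutionary algorithms on specially built functions of many bits.

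Our construction takes the ideas of a counter, of nearly closed cycles and of a deceleration lane from Friedmann (2009), Fearnley (2010) and Friedmann et al. (2011), and the use of states as gates from Fearnley and Savani (2015). Those constructions get their length from a growing number of states. Here the number of states is fixed, so each digit must take $M^{\Omega(1)}$ values. The counter must also keep working while every action is offered to it many times.

Section 2 gives the setting and Section 3 the algorithm. The upper bounds are proved in Section 4 and the lower bound in Section 5. Section 6 lists some open problems.

## 2 Problem Setting

We consider an MDP $(X,A,P,R,\alpha)$ with $|X|=N$, $|A|=M\ge2$, nonnegative costs $R(x,a)$, transition probabilities $P_{x,y}(a)$ and discount factor $\alpha\in(0,1)$. Let $H=1/(1-\alpha)$. A policy is a map $\pi:X\to A$. Its expected discounted cost is $J^\pi$, and the optimal cost is $J^*$. For $J:X\to\mathbb R$, write
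$$Q(x,a;J)=R(x,a)+\alpha\sum_yP_{x,y}(a)J(y).$$
Let $d_\pi^{\top}=\mathbf 1^{\top}(I-\alpha P_\pi)^{-1}$ be the occupation measure of $\pi$. Since $J-J^\pi=(I-\alpha P_\pi)^{-1}(J-R_\pi-\alpha P_\pi J)$, every $J$ satisfies
$$\sum_x\big[J(x)-J^\pi(x)\big]=\sum_xd_\pi(x)\big[J(x)-Q(x,\pi(x);J)\big].\tag{1}$$

## 3 Evolutionary Random Policy Search

The parameters are a population size $n\ge2$ and an exploitation probability $q_0\in[0,1]$. Let $\pi_0$ be the elite policy of the initial population. Any policy can occur as $\pi_0$, since that population may consist of copies of it. An iteration turns $\pi_t$ into $\pi_{t+1}$ in two steps.

**Step 1 (sampling).** Generate $n-1$ offspring policies. For each offspring and each state $x$, independently, take with probability $q_0$ a uniformly random neighbor of $\pi_t(x)$, and otherwise a uniformly random element of $A$. The *candidates* at $x$ are these actions and $\pi_t(x)$.

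**Step 2 (policy improvement with cost swapping).** Let $\bar J$ be the pointwise minimum of the value functions of $\pi_t$ and the offspring. Let $\pi_{t+1}(x)$ be a candidate that minimizes $Q(x,\cdot\,;\bar J)$. Ties go to $\pi_t(x)$ if possible, and otherwise follow a fixed order on $A$.

We write $\tau$ for the first $t$ at which $\pi_t$ is optimal. The following fact is contained in the proof of Theorem 1 of Hu et al. (2005).

**Lemma 1** *We have $J^{\pi_{t+1}}\le\bar J\le J^{\pi_t}$. Moreover, $J^{\pi_{t+1}}(x)\le Q(x,a;J^{\pi_t})$ for every candidate $a$ at $x$.*

**Proof:** If the policy $\mu$ attains $\bar J(x)$, then $Q(x,\pi_{t+1}(x);\bar J)\le Q(x,\mu(x);J^\mu)=\bar J(x)$. Iterating the monotone evaluation operator of $\pi_{t+1}$ gives $J^{\pi_{t+1}}(x)\le Q(x,\pi_{t+1}(x);\bar J)$, and both claims follow. ∎

## 4 Upper Bounds

In this section, exploitation may propose arbitrary actions, chosen with full knowledge of the MDP and of the past.

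### 4.1 Fixed Discount Factor

**Theorem 1** *Let $q_0<1$ and $\nu=(1-q_0)(n-1)$. For every MDP and every $\pi_0$,*
$$E[\tau]\le NM\,\big(1+2H\ln 2H\big)\Big(1+\frac{1+\ln M}{\nu}\Big).$$

**Remark 1:** For fixed $N,\alpha,n$ and $q_0$, ERPS therefore uses $O(M\log M)$ samples and arithmetic operations in expectation. PI can need $\Omega(M^2)$ operations with two states. Let one state be absorbing and free. At the other, let action $j$ stay with probability $j/M$ and cost $(1-\alpha j/M)\eta^j$, where $\eta=\alpha/(2M)$. Action $j$ has value $\eta^j$, and the greedy response to this value is $j+1$. So PI scans all actions $M-1$ times before reaching the optimum.

**Proof:** Let $\Delta(x,a)=Q(x,a;J^*)-J^*(x)$ and $e_t=\|J^{\pi_t}-J^*\|_\infty$. Since $J^{\pi_t}-J^*$ is the discounted sum of the gaps $\Delta$ along $\pi_t$,
$$\max_x\Delta(x,\pi_t(x))\le e_t\le H\max_x\Delta(x,\pi_t(x)).\tag{2}$$
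Put $\rho=(1+\alpha)/2$. For each integer power $B$ of $\rho$, phase $B$ consists of the times $t$ with $\rho B<e_t\le B$. Call an action *good* for this phase if $\Delta\le B/(2H)$, and *critical* if $B/(2H)<\Delta\le B$.

If a good action is a candidate at $x$ during the phase, Lemma 1 shows that the error at $x$ is at most $B/(2H)+\alpha B=\rho B$ from then on. The phase is over once this has happened at every state. At a state with no critical action it happens in the first iteration, because the elite action is good by (2). Also by (2), a nonempty phase has a critical action at some state.

Suppose that $x$ has a critical action and $m\ge1$ good ones. Exploration supplies a good action with probability at least $1-\exp(-\nu m/M)$ per iteration, so the expected wait is at most $1+M/(\nu m)$. Charge this amount to the action at $x$ with the $(m+1)$st smallest gap, which is critical. The expected length of the phase is at most the sum of its charges. An action is critical in at most $1+\ln(2H)/\ln(1/\rho)\le1+2H\ln2H$ phases. Summing over $x$ and $m=1,\dots,M-1$ gives the bound. ∎

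### 4.2 Fixed Number of States

**Theorem 2** *Let $q_0<1$. There is a constant $C=C(N,n,q_0)$ such that, for every MDP and every $\pi_0$,*
$$E[\tau]\le C\,(1+\ln H)^{2N^2}M\ln M .$$

**Proof:** We first divide the policies into classes with comparable occupation measures. Let $\tilde P_{x,y}(a)=\alpha P_{x,y}(a)+(1-\alpha)/N$. The *type* of $a$ at $x$ is the vector $(\lfloor\log_2\tilde P_{x,y}(a)\rfloor)_y$. A *class* $\mathcal C=\prod_x\mathcal C_x$ is a nonempty set of policies obtained by prescribing a type at each state. There are at most $K=(2+\log_2NH)^{N^2}$ classes.

The vector $d_\pi/(NH)$ is the stationary distribution of $\tilde P_\pi$. By the Markov chain tree theorem (Anantharam and Tsoucas 1989), its $x$th entry is proportional to the sum, over spanning trees directed toward $x$, of the product of the transition probabilities on the tree. Hence occupation measures within a class differ by a factor of at most $b=4^N$ (cf. O'Cinneide 1993).

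Next we remove the effect of cost swapping. Let $c=(1-q_0)^{N(n-1)}$ be the probability that an iteration uses only exploration, and let $\eta=1/(4nNKM)$. For a uniformly random policy $\mu$, let $v_x$ be the least number with $\Pr(J^\mu(x)\le v_x)\ge\eta$. By Lemma 1, after at most $N/(c\eta)$ expected iterations we have $J^{\pi_t}(x)\le v_x$ for all $x$, and this persists. From then on, $n-1$ uniform offspring give $\bar J=J^{\pi_t}$ except with probability at most $1/(4KM)$.

Define the *ideal successor* of $\pi=\pi_t$ by drawing all samples uniformly and using $J^\pi$ in place of $\bar J$. Its actions at different states are independent. Any event concerning it that has probability $p\ge1/(2KM)$ has probability at least $cp/2$ for $\pi_{t+1}$.

Label each remaining iteration before $\tau$ with a most likely class of its ideal successor. That class has probability at least $1/K$. It suffices to show that a fixed class $\mathcal C$ labels $O(KM\ln M)$ iterations in expectation.

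Let $J_{\mathcal C}$ be the optimal cost of the MDP restricted to $\mathcal C$, and put
$$G(\mu)=\sum_x[J^\mu(x)-J_{\mathcal C}(x)],\qquad d(x)=\max_{\mu\in\mathcal C}d_\mu(x),\qquad \omega(x,a)=d(x)\,[Q(x,a;J_{\mathcal C})-J_{\mathcal C}(x)].$$
For $\mu\in\mathcal C$, equation (1) gives
$$b^{-1}\sum_x\omega(x,\mu(x))\le G(\mu)\le\sum_x\omega(x,\mu(x)).\tag{3}$$
The sequence $G(\pi_t)$ is nonincreasing. It is nonnegative at iterations labeled $\mathcal C$, since the ideal successor is at least as good as $\pi_t$. If it is zero at such an iteration, it becomes negative with probability at least $(1-q_0)/M$, because some action is improving. So these iterations contribute $O(M)$.

Put $\rho=1-1/(2Nb)$. For an integer power $B$ of $\rho$, call $(\rho B,B]$ the *scale* $B$. An action $a\in\mathcal C_x$ is *good* for this scale if $\omega\le B/(4N)$, and *critical* if $B/(4N)<\omega\le bB$. Each action is critical for $O(1)$ scales, so only $O(M)$ scales have a critical action.

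By (3), if $\mu\in\mathcal C$ and $G(\mu)>0$, the scale of $G(\mu)$ has a critical action. Hence an iteration labeled $\mathcal C$ leaves a maximal interval of scales without critical actions with probability at least $c/(2K)$. There are $O(M)$ such intervals, and they contribute $O(KM)$.

Now let $G(\pi)$ lie in a scale $B$ that has a critical action. Call $a$ *large* at $x$ if
$$d(x)\,[J^\pi(x)-Q(x,a;J^\pi)]\ge B/(2N).$$
A policy $\mu\in\mathcal C$ with only good actions has $G(\pi)-G(\mu)\ge B/2$, so by (1) one of its actions is large. Consequently there is a state $x$ at which every good action is large. If the ideal successor lies in $\mathcal C$ and its action at $x$ is large, then all terms of (1) are nonnegative and $G$ falls by at least $B/(2Nb)$. The scale is then left for good. We bound the probability of this event from below.

If $x$ has no critical action, then by (3) every ideal successor in $\mathcal C$ uses a good action at $x$, and the probability is at least $1/K$.

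Otherwise let $x$ have $m$ good actions, and let $p_x$ be the probability that the ideal action at $x$ lies in $\mathcal C_x$. One possibility is that this action is large and in $\mathcal C_x$ with probability at least $p_x/2$. If not, then with probability at least $p_x/2$ none of the samples at $x$ is large. In that case, with probability at least $(m/M)p_x/2$ the first sample is good and none of the others is large, so that the first is selected. Either way, independence across states gives probability at least $m/(2KM)$.

The expected number of iterations labeled $\mathcal C$ in this scale is thus at most the sum of $4KM/(cm)$ over the states that have a critical action. Charge each term to the action in $\mathcal C_x$ with the $(m+1)$st smallest $\omega$, which is critical. The total charge over all scales is $O(KM\ln M)$. ∎

## 5 A Lower Bound

We now take $A=\{1,\dots,\sqrt M\}^2$, where $M$ is a square. The neighbors of an action are the other actions within Euclidean distance $r$, a fixed positive integer. This is the nearest neighbor rule of Hu et al. with $4,12,28,\dots$ neighbors, the current action not being counted among them.

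**Theorem 3** *Fix integers $\beta\ge1$, $s\ge4$, $n\ge2$ and $r\ge1$. For every sufficiently large square $M$ there are an MDP on $A$ with*
$$N=s\beta(2\beta+4)+2\beta+2$$
*states and a policy $\pi_0$ such that the following hold as $M\to\infty$.*

1. *For each fixed $q_0\in(0,1]$, we have $\tau\ge M^\beta$ with probability tending to one.*
2. *For $q_0=0$, we have $\tau\le M^{1+o(1)}$ with probability tending to one.*
3. *The data are rational. Both $\log H$ and the bit length of each entry are $O(M^{1/s}\log M)$.*

**Remark 2:** Taking $s=4$ gives the exponent $\sqrt{N/8}-O(1)$. By part 3, the whole input has $O(M^{5/4}\log M)$ bits, so the number of iterations also exceeds any given power of the input length when $\beta$ is large. The proof of part 1 allows $q_0$ to vary between iterations, as long as it stays above a positive constant.

Theorems 2 and 3 together give the threshold announced above.

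**Corollary 1** *Fix $n$, $r$ and $q_0\in(0,1)$, and consider MDPs on the grid with $H\le h(M)$. If $\log h(M)=M^{o(1)}$, then $E[\tau]\le M^{1+o(1)}$ for every fixed $N$. If $\log h(M)\ge M^\theta$ for some $\theta>0$, then for every $\beta$ there is an $N$ for which the worst-case $E[\tau]$ is at least $(1-o(1))M^\beta$.*

The MDP is a counter. Each digit is stored redundantly, as the lowest position among a group of $g$ states. Exploration can move one of these states ahead, but local search then brings it back. It can do so because the activity of the lower digits keeps changing which action is best at the digit's present value. A digit is corrupted only if all $g$ states are moved within a short time.

### 5.1 Equations with Signed Coefficients

It is convenient to design the example as a system of equations in which negative coefficients are allowed. Let $X_0$ have $N_0$ elements. At each $x\in X_0$ some actions are declared *useful*, and each of these has an affine function $q_{x,a}(y)=c+\sigma^{\top}y$ of $y\in\mathbb R^{X_0}$. A policy is useful if all its actions on $X_0$ are.

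**Lemma 2** *Suppose that each coefficient vector has the form $\sigma=(1-\lambda)\nu+\lambda\sigma'$, where $\nu$ is a probability vector, $\|\sigma'\|_1\le1/(8N_0)$ and $0<\lambda_0\le\lambda\le1$. Then there is an MDP with $\alpha=1-\lambda_0/4$, on $X_0$ and one absorbing state, with the following properties.*

1. *For a useful policy $\pi$, the system $y_x=q_{x,\pi(x)}(y)$ has a unique solution. The function $Q(x,\cdot\,;J^\pi)$ orders the useful actions as $q_{x,\cdot}(y)$ does, and is larger on all other actions.*
2. *A policy that is not useful has a larger value than every useful policy at every state of $X_0$.*

**Proof:** Give a useful action the cost $c$, and for $z\in X_0$ set
$$\alpha P_{x,z}(a)=\sigma_z+\frac{1-\mathbf 1^{\top}\sigma}{2N_0}.$$
Since $1-\mathbf 1^{\top}\sigma\ge\lambda/2$, these numbers are at least $\lambda_0/(8N_0)$ and their sum is at most $\alpha$. The remaining probability goes to the absorbing state, where all actions cost zero.

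Let $\bar y$ be the mean of the entries of $y$. Under the invertible substitution $J=y+\bar y\mathbf 1$ on $X_0$, with $J=0$ at the absorbing state, we have $Q(x,a;J)=q_{x,a}(y)+\bar y$. This proves the claims about useful actions.

Add a constant to all costs defined so far, including those at the absorbing state, so that they lie in an interval $[0,C]$ with $C\ge1$. Let every other action move to the absorbing state at cost $16N_0CH/\lambda_0$. A policy that uses such an action has value at least $2CH$ throughout $X_0$. Useful policies have values at most $CH$, as do the $Q$-values of useful actions against them. ∎

### 5.2 The Construction

Throughout, $M$ is sufficiently large in terms of the fixed parameters. Set
$$k=s\beta,\qquad g=2\beta+1,\qquad T=2\lceil M^{1/s}\rceil,\qquad F=\lceil\ln^2M\rceil,\qquad W=4F^2,$$
$$\zeta_i=M^{-9i},\qquad\delta=M^{-100k^2},\qquad\varepsilon=\delta^2 .$$
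There are $k$ *stages*, each with $g$ *register states* and three *readers*. There are also $g$ *guards*, each with a single useful action and the equation $y=0$. With the absorbing state, this makes $N$ states.

**Positions.** The useful actions of a register state form a cycle of $L=(T-1)(W+1)+3$ positions:
$$\text{bridge},\ (0,0),\ (1,0),\dots,(1,W),\ (2,0),\dots,(T-1,W),\ (T,0),\ \text{and back to the bridge}.$$
Moving right means moving forward in this list. Position $(\ell,w)$ has *level* $\ell$, and the bridge has level $0$. The *level of a stage* is the least level of its register states. The useful actions of a reader form the cycle $0,1,\dots,T-1$.

Both cycles have even length. Place each on the boundary of a rectangle of height $2r$, with spacing $r$, well inside the grid. Two useful actions are then neighbors exactly when they are consecutive on their cycle.

**Signals.** Let $V_i$ be the mean of $y$ over the register of stage $i$, and let $y_i^0,y_i^1,y_i^2$ be the variables of its readers. Define the following affine functions of $y$:
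$$z_i=y_i^1-y_i^0,\qquad f_i=y_i^2-y_i^0,\qquad f_0=1,\qquad S_k=0,\qquad S_{i-1}=z_i+M^3S_i,$$
$$u_i=(W-2)(1-2S_0)+2f_{i-1}.$$
The signal $f_i$ will report that stage $i$ has finished, $z_i$ will order the lower stages to restart, and $S_i$ collects the orders that reach stage $i$.

**Registers.** In stage $i$, position $p$ has the function
$$q_p=V_i+D(p),\qquad D(p)=\lambda_p(\theta_p-V_i),$$
with the following data.

| position $p$ | $\lambda_p$ | $\theta_p$ |
|---|---|---|
| bridge | $1$ | $-MS_i+\varepsilon^T$ |
| $(0,0)$ | $1$ | $-MS_i$ |
| $(\ell,w)$, $1\le\ell<T$ | $\varepsilon^\ell(1-w/M)$ | $-\ell+\delta h_w$ |
| $(T,0)$ | $\varepsilon^T$ | $-T$ |

Here $h_w=w^2-2uw$, where $u=W$ for even $\ell$ and $u=u_i$ for odd $\ell$. If the register occupies the positions $p_1,\dots,p_g$, averaging its equations gives
$$\sum_jD(p_j)=0,\qquad V_i=\frac{\sum_j\lambda_{p_j}\theta_{p_j}}{\sum_j\lambda_{p_j}}.\tag{4}$$

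**Readers.** On $\{0,\dots,T\}$ let $\psi^0=0$, let $\psi^1$ be the indicator of the even numbers below $T$, and let $\psi^2$ be the indicator of $T$. For reader $m$, let $\phi_j$ be the affine function that agrees with $-2\ell^2+\psi^m(\ell)$ at $\ell=j$ and $\ell=j+1$. Action $j$ has the function
$$q_j=\phi_j(-V_i)-\zeta_ij-\mathbf 1_{\{j=0\}}M^2S_i .$$
The slopes of the $\phi_j$ are at most $4T$ in absolute value. For constants $c_j\in[2,6]$,
$$q_j-q_{j-1}=-c_j(-V_i-j)-\zeta_i+\mathbf 1_{\{j=1\}}M^2S_i.\tag{5}$$

**The MDP.** Order the variables in $2k$ blocks: register $k$, readers $k$, register $k-1$, and so on down to readers $1$. Apart from the term $(1-\lambda_p)V_i$, each function involves earlier blocks with coefficients at most $M^{3k+2}$, and possibly other blocks through $\lambda_p\delta h_w$, with coefficients at most $\lambda_p\delta M^{3k+2}$.

Multiply the variables and functions of the $j$th block by $M^{-(3k+3)j}$. This preserves the order of the actions at each state, and makes all these coefficients at most $\lambda_p/M$, where $\lambda_p=1$ for readers. Lemma 2 therefore applies with $\lambda_0=\varepsilon^T$. It defines our MDP, and part 3 of Theorem 3 follows from its explicit formulas.

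We continue to use the unscaled variables. The initial policy puts each register state at $(0,0)$, each reader at $0$, and each guard on its useful action.

### 5.3 Which Actions Are Improving

We first bound the signals under an arbitrary useful policy. Let $Y$ be the maximum of $|h_w|$ over all stages and positions. By (4), $|V_i|\le M|S_i|+T+1+\delta Y$. Hence
$$|y_i^m|\le2M^2(1+|S_i|+\delta Y).\tag{6}$$
So $1+|S_i|+\delta Y$ grows by a factor of at most $2M^3$ each time $i$ decreases. It follows that $Y\le M^{4k+4}(1+\delta Y)$, and therefore
$$\delta Y\le M^{-7}\zeta_k.\tag{7}$$

Call stage $i$ *quiet* if $|S_i|\le4T\zeta_{i+1}$. Call a stage of level $\ell$ *synchronized* if all its readers are in $\{\ell-1,\ell\}$. One action is *better* than another if its $q$-value is strictly smaller.

**Lemma 3** *Let stage $i$ be quiet and have level $\ell$.*

*(a) Every position of level at least $\ell$ is better than every position of lower level.*

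*(b) If $\ell<T$, then $D$ is negative and strictly increasing from $(\ell+1,0)$ to $(T,0)$.*

*(c) The best action of a reader is $\min(\ell,T-1)$, and its actions in $\{\ell-1,\ell\}$ are better than all others.*

*(d) If the stage is synchronized, then $|f_i-\psi^2(\ell)|\le2T\zeta_i$ and $|S_{i-1}-\psi^1(\ell)|\le4T\zeta_i$.*

**Proof:** By (4), (7) and quietness, both $|V_i+\ell|$ and $M^2|S_i|$ are at most $M^{-6}\zeta_i$. Positions of level below $\ell$ thus have $D\ge\varepsilon^{\ell-1}/4$, and the others have $|D|\le(T+1)\varepsilon^\ell$. This proves (a).

Above level $\ell$ we have $1/2\le V_i-\theta_p\le T+1$. A step to the right within a level multiplies $|D|$ by at most $(1-1/M)(1+4\delta Y)<1$. A step to the next level multiplies it by $O(T\varepsilon)$. This proves (b).

The difference (5) is at most $-1$ for $j<\ell$, lies in $[-2\zeta_i,-\zeta_i/2]$ for $j=\ell$, and is at least $1$ for $j>\ell$. This proves (c).

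A synchronized reader has value within $T\zeta_i$ of $-2\ell^2+\psi^m(\ell)$. Taking differences and using $M^3|S_i|\le2T\zeta_i$ gives (d). ∎

Stage $k$ is always *running*. Stage $i-1$ is running if stage $i$ is running and its level is odd or $T$. All other stages are *resetting*. The *alarm* is on if some running stage is at an even level below $T$. A running stage $i$ of level $\ell<T$ has an *open gate* if $\ell$ is even, or $i=1$, or stage $i-1$ is at level $T$. Its *target* is

- $W$ if the gate is open;
- $W-2$ if the gate is closed and the alarm is off;
- $0$ if the gate is closed and the alarm is on.

A useful policy is *regular* if the following three conditions hold.

- Running stages are synchronized and have no state on the bridge.
- If a running stage is at level $T$, so are all lower stages.
- In resetting stages, register states are at $(T,0)$, the bridge or $(0,0)$, and readers are at $T-1$ or $0$.

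**Lemma 4** *Under a regular policy all running stages are quiet, and the following hold.*

*(a) In a resetting stage, the three best register positions are, in order, $(0,0)$, the bridge and $(T,0)$. The two best reader actions are, in order, $0$ and $T-1$.*

*(b) In a running stage of level $1\le\ell<T$, the function $w\mapsto D(\ell,w)$ strictly decreases up to the target and strictly increases after it.*

*(c) In a running stage of level $\ell<T$, suppose that all register states of level $\ell$ are at the last position of that level. Then $(\ell+1,0)$ is better than that position.*

*(d) In a running stage of level $\ell$ with target $W-2$, suppose that some register state is at $(\ell,w)$ with $w\le W-F$. Then $(\ell,W)$ is better than $(\ell+1,0)$.*

*(e) In a running stage, the bridge is worse than every occupied position.*

**Proof:** Apply Lemma 3(d) from stage $k$ downward. Running stages are quiet, and if the alarm is off then $|S_0|\le4T\zeta_1$. If the alarm is on and $j$ is the lowest running stage, then $S_{j-1}\ge0.9$. By (6) and (7), $S_i\ge0.9$ implies $S_{i-1}\ge1$. So $S_i\ge0.9$ for every $i<j$, including $i=0$.

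(a) By (4), $-MS_i\le V_i\le-T$. Hence the $q$-value of $(T,0)$ is at least $-MS_i+\varepsilon^T(MS_i-T)$, which exceeds that of the bridge. Every position of level $1,\dots,T-1$ has larger $\lambda$ and larger $\theta$ than $(T,0)$, and so has larger $D$. For a reader, (5) shows that $q_1>\dots>q_{T-1}$. Summing (5) gives $q_{T-1}-q_0\ge M^2S_i-6TMS_i-1>0$.

(b) By the bounds on $S_0$ and $f_{i-1}$, the number $u$ is within $0.1$ of the target when the target is $W$ or $W-2$, and is negative when the target is $0$. Here we use that an open gate at an odd level implies, by regularity, that the alarm is off.

Let $\bar h$ be the $\lambda$-weighted mean of $h_w$ over the register states of level $\ell$. By (4), for some $\xi$ that does not depend on $w$ and satisfies $|\xi|\le1$,
$$D(\ell,w)=\varepsilon^\ell\delta\,(1-w/M)\,(h_w-\bar h+\xi).\tag{8}$$
In each of the three cases, $|h_w-\bar h+\xi|=O(W^2)\,|h_{w+1}-h_w|$. Since $W^2=o(M)$, the difference $D(\ell,w+1)-D(\ell,w)$ has the sign of $h_{w+1}-h_w=2w+1-2u$.

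(c) By (4) and Lemma 3(b), the last position has $D\ge0$, while $D(\ell+1,0)<0$.

(d) Since $h_w+u^2=(w-u)^2$, we have $\bar h+u^2\ge(F-3)^2/(2g)$ and $h_W+u^2\le5$. So (8) gives $D(\ell,W)\le-\varepsilon^\ell\delta$, while $D(\ell+1,0)\ge-2\varepsilon^{\ell+1}$.

(e) For $\ell\ge1$ this is Lemma 3(a). For $\ell=0$, the proof of (c) shows that $D(0,0)\ge0$. The bridge has larger $D$, and higher positions have $D<0$. ∎

### 5.4 The Counter Does Not Skip

By Lemmas 1 and 2, the elite policy is always useful. Call an exploration sample a *jump* if it is useful at its state, whether or not it is selected. Let $\mathcal E$ be the event that, during the first $M^\beta$ iterations:

**(E1)** in any $F$ consecutive iterations, each register state and each reader is offered each of the two cycle neighbors of its current action at least once;

**(E2)** any $4FL$ consecutive iterations contain fewer than $g$ jumps.

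For fixed $q_0>0$, a given neighbor is offered with probability bounded below by a positive constant. So (E1) fails with probability $O(M^\beta\exp(-\Omega(F)))$. Since $L\le M^{1/4+o(1)}$, (E2) fails with probability at most
$$M^\beta\,(4FL\cdot nN\cdot L/M)^g\le M^{-1/2+o(1)}.$$
Thus $\Pr(\mathcal E)\to1$.

A useful offspring requires a jump at each of the $g$ guards. On $\mathcal E$, therefore, Lemma 2 gives $\bar J=J^{\pi_t}$, and each state simply moves to its best candidate. In the absence of a jump, a state moves by at most one position. If it has a better neighbor throughout $F$ iterations, it does not stay in place.

**Lemma 5** *On $\mathcal E$, the following hold during the first $M^\beta$ iterations.*

1. *The elite policy is regular. When a stage starts running, it and all lower stages are in their initial positions.*
2. *The level of a running stage changes only by advancing from some $\ell$ to $\ell+1$. If $\ell\ge1$, the stage has by then spent at least $W$ iterations at level $\ell$.*
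3. *A stage advances only when its gate is open.*

**Proof:** We use induction on time. Assume the claims up to time $t$, and consider the step from $t$ to $t+1$. Let stage $i$ be running at time $t$, with level $\ell$. By Lemmas 3(a) and 4(e), its level does not decrease and none of its states moves to the bridge. If $\ell=T$, the stage does not change at all. So let $\ell<T$.

*Claim 2.* By (E2), some register state $x$ of the stage has received no jump in the last $4FL$ iterations, counting the present one. Call the first position above the current level of the stage the *frontier*. By Lemmas 3(b) and 4(e), $x$ never moves right while it is at or beyond the frontier. While it is beyond the frontier, it moves left at least once in every $F$ iterations. The frontier itself moves only to the right, and a run starts with $x$ at $(0,0)$. It follows that:

> (∗) In each of the last $3FL$ iterations that belong to the present run, $x$ starts and ends no further right than the frontier at the start of that iteration.

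So the new level is at most $\ell+1$. Moreover, if level $\ell\ge1$ was entered within these iterations, then $x$ was at $(\ell,0)$ at that time, and it needs more than $W$ moves to leave the level. This proves claim 2.

*Claim 3.* Suppose that the gate of stage $i$ is closed at time $t$. An open gate stays open until the stage advances, so the gate has been closed ever since level $\ell$ was entered. By Lemma 4(b), a state that receives no jump cannot pass from $(\ell,W-1)$ to $(\ell,W)$ while the gate is closed. It therefore suffices to find a time within the last $2FL$ iterations at which $x$ is at some $(\ell,w)$ with $w<W$.

If level $\ell$ was entered within these iterations, the time of entry will do. Otherwise, by (E2), they contain a stretch of at least $FL/g$ iterations, ending before time $t$, with no jump at all and with stage $i$ at level $\ell$. We show that the alarm goes on and off during this stretch, and that this brings $x$ back.

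Call the lowest running stage of level below $T$ the *active* stage. It is the only stage with an open gate, and during the stretch it lies below $i$. It advances within $F(W+1)$ iterations. Indeed, by Lemma 4(b), after $FW$ iterations all of its register states at the lowest level are at the last position of that level. By Lemma 4(c), they all leave within $F$ more iterations, and none returns.

There are three kinds of advance of the active stage $j$:

- from an even to an odd level, after which stage $j-1$ is active at level $0$, or, if $j=1$, the alarm goes off;
- from $T-1$ to $T$, after which stage $j+1$ is active at an odd level;
- from an odd level to an even level below $T$, which turns the alarm on.

The stretch thus contains, in order, at most $k$ advances of the first kind, at most $k$ of the second, one of the third, and at most $k$ of the first, ending with the alarm going off. By claim 2, the alarm is on for at least $W$ iterations after the advance of the third kind, and is then off for at least $W$ iterations. All of this fits in the stretch, since $(3k+2)F(W+1)\le FL/g$.

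While the alarm is on, stage $i$ has target $0$. Within the first $F$ iterations, some register state $x'$ is at $(\ell,w)$ with $w<W$. Otherwise Lemma 4(c) would empty level $\ell$ during the stretch. By Lemma 4(b), $x'$ then keeps moving left, and since $W\ge F+3F^2$ it has $w\le W-3F$ when the alarm goes off.

For the next $2F$ iterations the target is $W-2$, and $x'$ has $w\le W-F$. By Lemmas 3(b) and 4(b,d,e), a state at $(\ell+1,0)$ or $(\ell,W)$ finds the move to the left better and the move to the right worse. By (∗), $x$ is no further right than $(\ell+1,0)$. After these $2F$ iterations it is therefore at some $(\ell,w)$ with $w<W$. This proves claim 3.

*Claim 1.* By Lemma 3(c), the readers of a running stage at level $\ell$ stay in $\{\ell-1,\ell\}$. For $\ell<T$ they reach $\ell$ within $F$ iterations, and for $\ell=0$ they start there. By claim 2, the stage is still synchronized after an advance.

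By claim 3 and regularity, a stage leaves an odd level only when all lower stages are synchronized at level $T$. This preserves the second condition of regularity, and it gives the third when those stages begin resetting.

By Lemma 4(a), a resetting stage keeps satisfying the third condition, reaches its initial positions within $2F$ iterations, and stays there. An even level $\ell\ge2$ lasts at least $W\ge2F$ iterations. Throughout level $0$, the lower stages are already in their initial positions. So a stage that starts running does so with itself and all lower stages in their initial positions. ∎

### 5.5 Proof of Theorem 3

Part 3 was shown in Section 5.2.

**Part 1.** Work on $\mathcal E$. By Lemma 5, a run of stage $i\ge2$ from level $0$ to level $T$ passes through $T/2$ odd levels, and each of them contains a complete run of stage $i-1$. A run of stage $1$ takes at least $T/2$ iterations. So stage $k$ is below level $T$ at all times $t<M^\beta\le(T/2)^k$. At such a time, (4) shows that one of its register states has $D\ge0$, and Lemma 3(b) supplies a position with $D<0$. The elite policy has an improving action and is not optimal.

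**Part 2.** Let $q_0=0$. The probability that some one of the first $M^2$ iterations contains $g\ge3$ jumps is at most $M^2(nNL/M)^3=o(1)$. We may therefore analyze the process that always uses $J^{\pi_t}$ in place of $\bar J$.

Call a stage *finished* if its register is at $(T,0)$ and its readers are at $T-1$. Suppose that all stages above $i$ are finished. By Lemma 3 they remain finished, and stage $i$ is quiet whatever the lower stages do. Its level never decreases.

Suppose that stage $i$ is at level $\ell<T$, and count its register states of level $\ell$. By (4) and Lemma 3(b), one of them has $D\ge0$, and for that state every higher position is better. The count can increase only when a position of level $\ell$ is sampled, which has probability at most $ng(W+1)/M$. It decreases if that particular state is offered a higher position and no position of level $\ell$ is sampled. This has probability at least $(T-\ell)/(2M)$.

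Hence the count changes within $2M/(T-\ell)$ expected iterations, and each change is a decrease with conditional probability $\Omega(1/W)$. The level rises after at most $g$ consecutive decreases, which takes $O(W^gM/(T-\ell))$ expected iterations. Summing over $\ell$, and adding $O(M)$ iterations for the readers to sample their best action, we find that stage $i$ finishes within $O(W^gM\log M)$ expected iterations.

When all $k$ stages are finished, no action is improving by Lemmas 2 and 3, so the policy is optimal. Since $W^g$ is polylogarithmic in $M$, Markov's inequality completes the proof. ∎

## 6 Conclusions and Future Work

For a fixed number of states, ERPS finds an optimal policy in a number of iterations that is almost linear in the number of actions, with any local search rule and any fixed $q_0<1$, provided that $\log H=M^{o(1)}$. For longer horizons this guarantee fails at every positive exploitation probability. The failure occurs on problems that exploration alone solves in almost linear time. Improving the elite policy at every state, while exploring at a constant rate, is therefore not enough to make local search harmless.

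Several questions remain. With no restriction on the horizon, we have shown only that the worst-case exponent of $M$ lies between $\sqrt{N/8}-O(1)$ and $N$. The square root arises because each digit of our counter has its own redundant copies, and we do not know whether digits can share them. The exponent $2N^2$ in Theorem 2 is unlikely to be the best possible. Finally, the lower bound uses a chosen initial policy and a two-dimensional action grid. It would be of interest to know whether it extends to a random initial population, and whether structured models such as controlled queues exclude it.

## References

Anantharam, V., and Tsoucas, P. 1989. A Proof of the Markov Chain Tree Theorem. *Statistics & Probability Letters, Vol. 8.*

Ashutosh, K., Consul, S., Dedhia, B., Khirwadkar, P., Shah, S., and Kalyanakrishnan, S. 2020. Lower Bounds for Policy Iteration on Multi-action MDPs. *Proc. IEEE Conference on Decision and Control.*

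Barash, D. 1999. A Genetic Search in Policy Space for Solving Markov Decision Processes. *AAAI Spring Symposium on Search Techniques for Problem Solving under Uncertainty and Incomplete Information.*

Chang, H. S., Lee, H.-G., Fu, M. C., and Marcus, S. I. 2005. Evolutionary Policy Iteration for Solving Markov Decision Processes. *IEEE Transactions on Automatic Control, Vol. 50.*

Clarkson, K. L. 1995. Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small. *Journal of the ACM, Vol. 42.*

Fearnley, J. 2010. Exponential Lower Bounds for Policy Iteration. *Proc. ICALP.*

Fearnley, J., and Savani, R. 2015. The Complexity of the Simplex Method. *Proc. ACM Symposium on Theory of Computing.*

Friedmann, O. 2009. An Exponential Lower Bound for the Parity Game Strategy Improvement Algorithm as We Know It. *Proc. IEEE Symposium on Logic in Computer Science.*

Friedmann, O., Hansen, T. D., and Zwick, U. 2011. Subexponential Lower Bounds for Randomized Pivoting Rules for the Simplex Algorithm. *Proc. ACM Symposium on Theory of Computing.*

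Gärtner, B., Solymosi, J., Tschirschnitz, F., Valtr, P., and Welzl, E. 2003. One Line and $n$ Points. *Random Structures & Algorithms, Vol. 23.*

Graur, A., Sidford, A., and Tu, T.-W. 2026. Randomization for Faster Exact Optimization of Discounted Markov Decision Processes. arXiv:2606.05110.

Hansen, T. D., Miltersen, P. B., and Zwick, U. 2013. Strategy Iteration Is Strongly Polynomial for 2-Player Turn-Based Stochastic Games with a Constant Discount Factor. *Journal of the ACM, Vol. 60.*

Hu, J., Fu, M. C., Ramezani, V. R., and Marcus, S. I. 2005. An Evolutionary Random Policy Search Algorithm for Solving Markov Decision Processes. Technical Report TR 2005-3, Institute for Systems Research, University of Maryland.

Kalyanakrishnan, S., Misra, N., and Gopalan, A. 2016. Randomised Procedures for Initialising and Switching Actions in Policy Iteration. *Proc. AAAI.*

Milatz, M. 2018. Random Walks on Polytopes of Constant Corank. *Proc. Symposium on Computational Geometry.* arXiv:1802.09324.

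O'Cinneide, C. A. 1993. Entrywise Perturbation Theory and Error Analysis for Markov Chains. *Numerische Mathematik, Vol. 65.*

Post, I., and Ye, Y. 2015. The Simplex Method Is Strongly Polynomial for Deterministic Markov Decision Processes. *Mathematics of Operations Research, Vol. 40.*

Scherrer, B. 2016. Improved and Generalized Upper Bounds on the Complexity of Policy Iteration. *Mathematics of Operations Research, Vol. 41.*

Sudholt, D. 2009. The Impact of Parametrization in Memetic Evolutionary Algorithms. *Theoretical Computer Science, Vol. 410.*

Ye, Y. 2011. The Simplex and Policy-Iteration Methods Are Strongly Polynomial for the Markov Decision Problem with a Fixed Discount Rate. *Mathematics of Operations Research, Vol. 36.*
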